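# Graphical-model based generalized linear models without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Graph-based penalties for high dimensional generalized linear models are motivated by the identity $\beta=\Omega\eta$, where $\Omega$ is the precision matrix of the predictors and $\eta$ is a sparse vector of marginal covariances. Their theory requires eigenvalue conditions and a support that is a union of connected components. We show that neither is needed for efficient estimation on planar graphs or, more generally, on any class of graphs with strongly sublinear separators. The graph is known, while $\Omega$ is unknown and may be arbitrarily ill-conditioned. A polynomial-time estimator is consistent in prediction norm from a number of observations polynomial in $\log p$ and in the total degree of the support of $\eta$. It is a latent group Lasso whose groups are subspaces, learned from the predictors alone by semidefinite programming. The oracle inequality also covers approximate sparsity and the hinge loss.

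**MSC2020 subject classifications:** Primary 62J07, 62J12; secondary 62H22.

**Keywords and phrases:** Predictor graph, latent group Lasso, ill-conditioned design, graph separators, semidefinite programming.

## 1. Introduction

Graphical models enter high dimensional regression as a way of coping with strongly dependent predictors. Yu and Liu [25] started from the identity $\beta=\Omega\eta$. When few predictors are marginally correlated with the response, it expresses $\beta$ as a sum of a few vectors supported on neighborhoods of the graph. This suggests a latent group Lasso [20] over neighborhoods. The approach was carried to generalized linear models (GLMs) in [26] and to doubly sparse penalties in [22]. Li, Xu and Gao [16] combined the two.

The resulting theory leaves out strong dependence, because its bounds deteriorate with the smallest or restricted eigenvalue of the covariance matrix $\Sigma$. It also assumes that every neighbor of an active predictor is active, which on a connected graph allows only the empty and the full support. Li, Xu and Gao [16, Section 7] raise the problem of relaxing this closure assumption. Both restrictions remain in the recent work [10].

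The closest result without eigenvalue conditions is due to Kelner, Koehler, Meka and Rohatgi [12]. Given the predictor graph, they solve sparse linear regression efficiently with a sample size nearly linear in its treewidth. They also show that on every graph of large treewidth some design defeats all preconditioned Lasso programs. A planar graph can have treewidth of order $\sqrt p$. Other guarantees assume walk-summability [11], a few outlying eigenvalues or latent factors [13, 14], or a random support [4].

We show that the identity $\beta=\Omega\eta$ permits efficient estimation far beyond small treewidth. Let $D$ bound the total size of the neighborhoods of the nodes in the support of $\eta$. For every graph we obtain a polynomial-time estimator whose sample size is polynomial in $D$, $\log p$ and the size of the largest complete minor of depth $O(D\log^2p)$. The spectrum of $\Sigma$ does not enter the sample size. Hence $(D\log p)^{O(1)}$ observations suffice on planar and minor-free graphs, and on lattices and nearest-neighbor graphs of fixed dimension. To our knowledge this is new already for planar graphs of bounded degree.

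The main difficulty is that $\Omega$ is unknown. If it were known, we could regress on $Z=\Omega X$, which has sparse covariance; this is the setting of [12, Appendix D]. But $Z$ is unobserved, and a sparse combination of its coordinates can be arbitrarily smaller than the error in estimating each coordinate. Restricting to a subgraph of small treewidth does not reduce the problem to [12], since marginalization destroys the Markov property. Enumerating connected sets, or using balls as groups, can cost an amount exponential in $D$.

We therefore learn the groups without estimating $\Omega$. A semidefinite constraint describes candidate decompositions of $\Omega$, and we prove that every candidate is controlled on every sparse vector. A greedy procedure then extracts low-dimensional groups that serve all candidates at once.

Several tools are borrowed. Short $\ell_1$ representations in a design-dependent dictionary were studied in [13], and prediction norms on data-driven groups in [3]. Our determinant argument adapts the analysis of reduced basis methods in [5]. We also use randomized rounding of semidefinite relaxations, as in [19], and barycentric spanners [1]. The graph constructions adapt [2, 6, 21, 24].

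Section 2 defines the estimator and Section 3 constructs its groups. Section 4 states the results, and Section 5 discusses their limits. The proofs occupy the two appendices.

**Notation.** Write $\|a\|_A=(a^{\mathrm T}Aa)^{1/2}$. Vectors indexed by $S\subseteq\{1,\dots,p\}$ are padded with zeros, so that $\mathbb R^S\subseteq\mathbb R^p$, and $\eta_S$ is the restriction of $\eta$ to $S$. The subgraph induced by $U$ is $G[U]$. In a rooted tree, $s\preceq t$ means that $s$ is $t$ or a descendant of $t$. The letter $C$ denotes constants that depend only on $\sigma$ and $c_b$ in Assumptions 1 and 2.

## 2. Methodology

Let $(X_i,y_i)$, $i\le n$, be i.i.d. copies of $(X,y)$. The vector $X\in\mathbb R^p$, $p\ge2$, has mean zero, covariance $\Sigma\succ0$ and precision matrix $\Omega$. Given $X$, the response has density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed measure, where $\theta=X^{\mathrm T}\beta^0$. Put
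$$\mathcal L(\beta)=\mathbb E\{b(X^{\mathrm T}\beta)-yX^{\mathrm T}\beta\}.$$
Then $\mathcal L(\beta)-\mathcal L(\beta^0)$ is the Kullback–Leibler prediction risk.

We are given a graph $G$ such that $\Omega_{jk}=0$ for distinct nonadjacent $j,k$. Let $\mathcal N_j$ consist of $j$ and its neighbors. Set $d_j=|\mathcal N_j|$ and $\mathcal N(S)=\bigcup_{j\in S}\mathcal N_j$. For an integer $D\ge1$, define
$$\mathcal B(D)=\Big\{\Omega\eta:\ \sum_{j\in\operatorname{supp}(\eta)}d_j\le D\Big\}.$$
For Gaussian $X$, Stein's identity gives $\operatorname{Cov}(X,y)=\mathbb E\{b''(X^{\mathrm T}\beta^0)\}\Sigma\beta^0$. The support of $\eta=\Sigma\beta^0$ is then the set of predictors marginally correlated with $y$. This is the structure in equation (2.1) of [16].

We divide the sample as follows, discarding remainders. The first quarter is cut into $D$ equal batches, indexed by $\ell=1,\dots,D$. The second quarter is one batch, indexed by $*$. The last half gives the empirical loss $\mathcal L_n$. For each batch, let $\widehat\Sigma_\ell$ be its empirical second moment matrix plus $\lambda_0I$, where $\lambda_0$ is specified in Assumption 1. Write $\|\cdot\|_{(\ell)}$ for the associated norm, and $\|\cdot\|_*$ for that of the second quarter.

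Section 3 constructs a family $\mathcal F$ of subspaces of $\mathbb R^p$ from the predictors in the first quarter. The penalty is
$$\mathcal R(\beta)=\min\Big\{\sum_{F\in\mathcal F}\|V^F\|_*:\ \beta=\sum_{F\in\mathcal F}V^F,\ V^F\in F\Big\},$$
with $\min\emptyset=\infty$. Given a bound $\rho$ on the signal strength $\|\beta^0\|_\Sigma$, the estimator solves the convex program
$$\widehat\beta\in\arg\min\{\mathcal L_n(\beta):\ \mathcal R(\beta)\le18DL\rho,\ \|\beta\|_*\le2\rho\},\tag{2.1}$$
where $L$ is defined in (3.1).

## 3. Computation

The input is a family $\mathcal U$ of at most $p^3$ vertex sets. Each $U\in\mathcal U$ comes with a tree decomposition of $G[U]$ whose bags have at most $w$ vertices. Let $\mathcal B(D,\mathcal U)$ consist of those $\Omega\eta\in\mathcal B(D)$ for which $\operatorname{supp}(\eta)$ lies in some $U\in\mathcal U$.

Every graph has a family with $\mathcal B(D,\mathcal U)=\mathcal B(D)$. Let $h_r(G)$ be the largest number of disjoint, pairwise adjacent, connected subgraphs of $G$ of radius at most $r$.

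**Proposition 3.1.** *Let $D\le p$ and $r=\lceil17D\log_2^2(2p)\rceil$. In polynomial time one can construct a family $\mathcal U$ with $w\le h_r(G)^2r$ such that every set of at most $D$ vertices lies in one of its members.*

We delete from each $U$ the vertices with $d_j>D$, which leaves $\mathcal B(D,\mathcal U)$ unchanged. With an absolute constant $C_0$ fixed in Appendix A, set
$$J=\lceil400D\log n\rceil,\qquad q=400wJ,\qquad L=C_0w^{3/2}D.\tag{3.1}$$
If $q\ge p$, take $\mathcal F=\{\mathbb R^p\}$. Otherwise we treat each nonempty $U$ separately, starting from a version of a theorem of Wood [24].

**Lemma 3.1.** *In polynomial time one can partition $U$ into nonempty sets $T_t$, indexed by the nodes of a rooted tree, with the following properties. Put $U_t=\bigcup_{s\preceq t}T_s$, let $\partial_t$ be the set of vertices of $U\setminus U_t$ adjacent to $U_t$, and put $B_t=T_t\cup\partial_t$.*

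1. *Each node $t$ has at most eight children, and $\partial_c\subseteq B_t$ for each child $c$.*
2. *Each $B_t$ has at most $40w$ vertices.*
3. *Each vertex $j$ lies in at most $d_j$ of the sets $B_t$.*

A *splitting* is a tuple $z=(W_t)$ of matrices in $\mathbb R^{p\times U}$ satisfying two conditions. The columns of $W_t$ outside $B_t$ vanish, and column $j$ of $\Delta(z)=\sum_tW_t$ is supported on $\mathcal N_j$. Splittings form a linear space $\mathcal Z$, which we give the Frobenius inner product.

Let $\Phi_t(z)$ consist of the columns of $\sum_{s\preceq t}W_s$ indexed by $\partial_t$. By property 1, $B_s$ meets $U_t$ only if $s\preceq t$. For every $s\preceq t$ we have $B_s\subseteq U_t\cup\partial_t$. Therefore
$$\sum_{s\preceq t}W_s\eta=\Delta(z)\eta_{U_t}+\Phi_t(z)\eta_{\partial_t},\qquad\eta\in\mathbb R^U.\tag{3.2}$$

For a positive semidefinite operator $\Gamma$ on $\mathcal Z$, let $\mathbb E_\Gamma$ denote expectation over $z\sim N(0,\Gamma)$. Let $\mathcal K_\ell$ be the convex set of pairs $(\mu,\Gamma)$ with $\mu\in\mathcal Z$, $\Gamma\succeq\mu\mu^{\mathrm T}$ and
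$$\mathbb E_\Gamma\sum_tW_t^{\mathrm T}\widehat\Sigma_iW_t\preceq2\{\Delta(\mu)_{UU}+\Delta(\mu)_{UU}^{\mathrm T}\},\qquad i=1,\dots,\ell.\tag{3.3}$$
These sets decrease with $\ell$. We write $\Gamma\in\mathcal K_\ell$ when a suitable $\mu$ exists.

The algorithm maintains subspaces $M_t\subseteq\mathbb R^p$. They determine the groups
$$F_t=M_t+\sum_{c\text{ child of }t}M_c+\mathbb R^{\mathcal N(T_t)}.\tag{3.4}$$
In round $\ell$, the groups available at the start of the round define
$$R_t(g)=\min\Big\{\sum_{s\ne t}\|f_s\|_{(\ell)}:\ g=\sum_sf_s,\ f_s\in F_s\Big\},$$
$$\nu_t(a)=\min_g\{\|a-g\|_{(\ell)}+R_t(g)/L\}.\tag{3.5}$$
A list of pairs $(g_i,\nu_i)\in\mathbb R^p\times[0,\infty)$ defines a quadratic form $Q$ and a symmetric matrix $H(\Gamma)$ by
$$Q(a)=\min_c\Big\{\Big\|a-\sum_ic_ig_i\Big\|_{(\ell)}^2+\sum_ic_i^2\nu_i^2\Big\},\qquad x^{\mathrm T}H(\Gamma)x=\mathbb E_\Gamma Q(\Phi_t(z)x).$$

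**Algorithm 1: Learning the groups for one set $U$**

1. Set $M_t=\{0\}$ for all $t$.
2. For $\ell=1,\dots,D$, form the groups (3.4) and keep them fixed during the round. For each $t$ with $m=|\partial_t|>0$, start an empty list and repeat the following $J$ times.
   - (a) Choose $\Gamma\in\mathcal K_\ell$ for which $\log\det H(\Gamma)$ is within $1$ of its maximum.
   - (b) Draw $z\sim N(0,\Gamma)$ and put $\Phi=\Phi_t(z)$.
   - (c) Find a basis $x_1,\dots,x_m$ of $\mathbb R^{\partial_t}$ such that $\sum_i|\alpha_i|\nu_t(\Phi x_i)\le2m\,\nu_t(\Phi\sum_i\alpha_ix_i)$ for all $\alpha$.
   - (d) For each $i$, append $(g_i,\nu_i)$, where $\nu_i=\nu_t(\Phi x_i)$ and $g_i$ attains this minimum in (3.5).

   After the $J$ repetitions, replace $M_t$ by the span of the listed vectors $g_i$.
3. Return the groups (3.4) formed from the final $M_t$.

The family $\mathcal F$ collects the outputs over $U\in\mathcal U$. It has at most $p^4$ members, each of dimension at most $9\cdot40wJ+40wD\le q$.

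## 4. Theoretical properties

**Assumption 1.** *For all $a\in\mathbb R^p$, the sub-Gaussian norm of $a^{\mathrm T}X$ is at most $\sigma\|a\|_\Sigma$. The number $\lambda_0$ satisfies $0<\lambda_0\le\Lambda_{\min}(\Sigma)$.*

**Assumption 2.** *The function $b$ is finite on $\mathbb R$, and $0\le b''\le c_b$.*

**Remark 4.1.** Every Gaussian design satisfies Assumption 1 with the same $\sigma$. The number $\lambda_0$ may be exponentially small. It appears in no statistical bound and enters the running time only through its logarithm.

Throughout this section we suppose that, for a sufficiently large $C$,
$$n\ge C(Dw)^4(Dw\log n+\log p)\log n.\tag{4.1}$$
The main theorem says that the learned penalty is comparable to the prediction norm on the model.

**Theorem 4.1.** *The family $\mathcal F$ is computed in a number of arithmetic operations and Gaussian draws polynomial in $n$, $p$ and $\log\max_\ell\operatorname{tr}(\widehat\Sigma_\ell/\lambda_0)$. Under Assumption 1, for each $\beta\in\mathcal B(D,\mathcal U)$, with probability at least $1-n^{-2}$,*
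$$\mathcal R(\beta)\le18DL\|\beta\|_\Sigma,\qquad\|\beta\|_*\le2\|\beta\|_\Sigma,\tag{4.2}$$
*and, for all $F\in\mathcal F$, $f\in F$ and $a\in\mathbb R^p$,*
$$\|f\|_\Sigma\le2\|f\|_*,\qquad\|a\|_\Sigma\le2\|a\|_*+\frac{4\mathcal R(a)}{DL}.\tag{4.3}$$

Let $\mathbb E'$ denote expectation over the last half of the sample, and put
$$\varepsilon_n=D^2w^{3/2}\sqrt{\frac{(Dw\log n+\log p)\log n}{n}}.$$

**Theorem 4.2.** *Let Assumption 1 hold, and let $\beta\in\mathcal B(D,\mathcal U)$ satisfy $\|\beta\|_\Sigma\le\rho$. The following hold on the event of Theorem 4.1.*

*(a) Under Assumption 2, if $\|\beta^0\|_\Sigma\le\rho$, then*
$$\mathbb E'\mathcal L(\widehat\beta)-\mathcal L(\beta^0)\le\frac{c_b}2\|\beta-\beta^0\|_\Sigma^2+C\rho(1+\rho)\varepsilon_n.$$

*(b) Suppose instead that $\mathcal L$ and $\mathcal L_n$ are formed from an integrable loss that is convex and $1$-Lipschitz in $X^{\mathrm T}\beta$. For any conditional law of $y$,*
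$$\mathbb E'\mathcal L(\widehat\beta)\le\mathcal L(\beta)+C\rho\,\varepsilon_n.$$

**Corollary 4.1.** *In Theorem 4.2(a), let $\beta=\beta^0$. If $b''\ge c_0>0$ on $[-C\rho,C\rho]$, then*
$$\mathbb E'\|\widehat\beta-\beta^0\|_\Sigma^2\le Cc_0^{-1}\rho(1+\rho)\varepsilon_n.$$

This covers linear and logistic regression. Theorem 4.2(b) covers the hinge loss, another extension proposed in [16].

A class of graphs has *strongly sublinear separators* if there are $c,\delta>0$ with the following property. Every $k$-vertex subgraph of a member can be split into two nonadjacent parts of size at most $2k/3$ by deleting at most $ck^{1-\delta}$ vertices. Examples include all proper minor-closed classes, and lattices and nearest-neighbor graphs of fixed dimension [7, 18].

**Corollary 4.2.** *The preceding results hold in each of the following cases.*

1. *The graph belongs to a class with strongly sublinear separators, $D\le p$, the model is all of $\mathcal B(D)$, and $w=(D\log p)^{O(1)}$. The implied constants depend only on the class.*
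2. *The graph is planar, $D\le p$, the model is all of $\mathcal B(D)$, and $w=O(D)$.*
3. *The graph is arbitrary, $\beta=\beta^0$ has at most $s_0$ nonzero entries and satisfies the closure assumption of [16], $D=s_0^2$, and $w=s_0$.*

**Remark 4.2.** On planar graphs with $D$ and $\rho$ fixed, the estimator is consistent whenever $\log p=o(n/\log n)$, uniformly over the precision matrices supported on the graph. The dependence on $p$ is optimal up to the factor $\log n$, since order $\log p$ observations are needed already for independent predictors [23].

**Remark 4.3.** Fix an admissible support $S$, and take $\beta$ in Theorem 4.2(a) to be the $\Sigma$-orthogonal projection of $\beta^0$ onto $\Omega\mathbb R^S$. The orthogonal complement of this space is $\mathbb R^{S^c}$. Thus $\|\beta-\beta^0\|_\Sigma^2$ is the variance of $X^{\mathrm T}\beta^0$ that is linearly explained by the predictors outside $S$. Exact sparsity of $\eta$ is not required.

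## 5. Discussion

On graphs with strongly sublinear separators, knowledge of the graph and sparsity of the marginal covariances suffice for efficient estimation, however strongly the predictors depend on each other. The groups are learned without responses, so one penalty can be reused for many outcomes.

The result has limits. The rate for the squared error is $n^{-1/2}$ up to logarithms, and we have not obtained the rate $n^{-1}$. The powers of $D$ and $w$ are not optimized, and we make no claim about practical performance. The estimator need not be sparse, so it does not perform variable selection. Finally, Proposition 3.1 gives no useful bound for expanders, which have large shallow complete minors.

## Appendix A: Proofs of main theorems

We begin with four lemmas. By (4.1), we may assume that $n$ exceeds $J$, $e^2(40w+1)$ and $4D^2$.

**Lemma A.1.** *Fix $0<\delta\le1/2$ and at most $2p^4$ subspaces of dimension at most $2q$. Let $\|\cdot\|$ be the norm of an independent batch of size $N\ge C\delta^{-2}(q+\log p)$. With probability at least $1-n^{-3}$, whenever each of $f_0,\dots,f_k$ lies in one of the subspaces and $v=\sum_if_i$,*
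$$\tfrac12\|f_i\|_\Sigma\le\|f_i\|\le2\|f_i\|_\Sigma,\qquad\|v\|_\Sigma\le2\|v\|+4\delta\sum_{i\ge1}\|f_i\|.$$

*Proof.* We use the matrix deviation inequality [17]. If $A$ has $N$ independent isotropic sub-Gaussian rows and $T$ is a symmetric subset of the unit ball with Gaussian width $\omega$, then
$$\sup_{x\in T}\big|\|Ax\|_2-\sqrt N\|x\|_2\big|\le C(\omega+u)$$
with probability at least $1-2e^{-u^2}$.

Take for $T$ the image under $\Sigma^{1/2}$ of the convex hull of the $\Sigma$-unit balls of the subspaces. Then $\omega\le C\sqrt{q+\log p}$. Since $\log n\le q$, with the stated probability the design matrix $\mathbf X$ of the batch satisfies
$$\big|N^{-1/2}\|\mathbf Xv\|_2-\|v\|_\Sigma\big|\le\frac\delta2\sum_{i\ge0}\|f_i\|_\Sigma.$$
The case of one summand, together with $\lambda_0I\preceq\Sigma$, gives the first claim. For the second, substitute $\|f_0\|_\Sigma\le\|v\|_\Sigma+\sum_{i\ge1}\|f_i\|_\Sigma$ and rearrange. □

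**Lemma A.2.** *There are a deterministic splitting $z^0$ with $\Delta(z^0)=\Omega_{\cdot U}$ and at most $p$ deterministic subspaces of dimension at most $40w$ with the following property. If $\|\cdot\|_{(i)}\le2\|\cdot\|_\Sigma$ on these subspaces for all $i\le\ell$, then $(z^0,z^0z^{0\mathrm T})\in\mathcal K_\ell$.*

*Proof.* Apply block Cholesky elimination to $\Omega_{UU}$, eliminating children before parents. We claim that when $T_t$ is eliminated, its columns in the current Schur complement are supported on $B_t$. The update to the remaining matrix is then confined to $\partial_t\times\partial_t$.

The claim follows by induction. The original entries have the required support. An earlier update on $\partial_s\times\partial_s$ affects these columns only if $s\prec t$, and in that case the uneliminated part of $\partial_s$ lies in $B_t$.

Hence $\Omega_{UU}=AA^{\mathrm T}$, where $A$ is invertible and its column block $A_t\in\mathbb R^{U\times T_t}$ has nonzero rows only in $B_t$. Put $\Theta=\Omega_{\cdot U}A^{-\mathrm T}$, with column blocks $\Theta_t$, and put $W_t^0=\Theta_tA_t^{\mathrm T}$. Then $\Theta^{\mathrm T}\Sigma\Theta=I$ and $\sum_tW_t^0=\Omega_{\cdot U}$. Take the column spaces of the $\Theta_t$ as the subspaces. The hypothesis gives
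$$\sum_tW_t^{0\mathrm T}\widehat\Sigma_iW_t^0\preceq4\sum_tA_tA_t^{\mathrm T}=4\Omega_{UU},$$
which is (3.3). □

From now on, fix $\eta$ with $\|\eta\|_\Omega=1$ and support $S\subseteq U$ satisfying $\sum_{j\in S}d_j\le D$. Put $E=\mathbb R^{\mathcal N(S)}$. Then $\dim E\le D$, and at most $D$ of the sets $B_t$ meet $S$.

**Lemma A.3.** *If $\|\cdot\|_\Sigma\le2\|\cdot\|_{(\ell)}$ on $E$, then for every $\Gamma\in\mathcal K_\ell$ and every node $t$,*
$$\mathbb E_\Gamma\Big\|\sum_{s\preceq t}W_s\eta\Big\|_{(\ell)}^2\le64D^2.$$

*Proof.* Put $u=\mathbb E_\Gamma\sum_s\|W_s\eta\|_{(\ell)}^2$. At most $D$ summands can be nonzero, so every partial sum of the vectors $W_s\eta$ has mean squared norm at most $Du$. Since $\Gamma\succeq\mu\mu^{\mathrm T}$, it follows that $\|\Delta(\mu)\eta\|_{(\ell)}^2\le Du$. The vector $\Delta(\mu)\eta$ lies in $E$. By (3.3) and Cauchy–Schwarz,
$$u\le4\eta^{\mathrm T}\Delta(\mu)\eta\le4\|\eta\|_\Omega\|\Delta(\mu)\eta\|_\Sigma\le8\sqrt{Du}.$$
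Thus $u\le64D$. □

**Lemma A.4.** *Fix a round $\ell$ and a node $t$, and condition on everything that precedes its $J$ repetitions. Let $0\ne x\in\mathbb R^{\partial_t}$ and let $v:\mathcal Z\to E$ be linear. Suppose that*
$$\xi(z)=\|\Phi_t(z)x+v(z)\|_{(\ell)}+R_t(v(z))/L$$
*satisfies $\mathbb E_\Gamma\xi^2\le(26D)^2$ for all $\Gamma\in\mathcal K_\ell$. Then, with probability at least $1-2n^{-3}$, the final form $Q$ satisfies*
$$\mathbb E_\Gamma Q(\Phi_t(z)x)\le C_1^2w^3D^2\qquad\text{for all }\Gamma\in\mathcal K_\ell.$$
*The constant $C_1$ is absolute and does not depend on $C_0$.*

*Proof.* Let $H_k,\Gamma_k,z_k$ be the objects in repetition $k$. Appendix B.3 shows that $H_k(\Gamma_k)\succ0$. With $\gamma=e^2(m+1)$, we have
$$H_k(\Gamma)\preceq\gamma H_k(\Gamma_k)\qquad\text{for all }\Gamma\in\mathcal K_\ell.\tag{A.1}$$
Indeed, let $\lambda$ be the largest eigenvalue of $H_k(\Gamma_k)^{-1}H_k(\Gamma)$. Mixing $\Gamma$ into $\Gamma_k$ with weight $1/(m+1)$ multiplies the determinant by at least $\lambda/\{e(m+1)\}$. By step (a), this factor is at most $e$.

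Embed $(\mathbb R^p,\|\cdot\|_{(\ell)})$ in the orthogonal sum $\mathbb R^p\oplus\mathbb R^{mJ}$. Represent the $i$th listed pair by the vector $(g_i,\nu_ie_i)$. Let $V_k$ be the span of the vectors listed in the first $k$ repetitions, and let $P_k$ project onto $V_k^\perp$. After $k$ repetitions, $Q(a)=\|P_k(a,0)\|^2$. Put
$$a_k=(\Phi_t(z_k)x,0),\qquad s_k^2=x^{\mathrm T}H_k(\Gamma_k)x,\qquad s=\min_ks_k.$$
The form $Q$ decreases as the list grows, so (A.1) bounds the quantity of interest by $\gamma s^2$. As $m\le40w$, it suffices to prove $s\le170\tau$, where $\tau=416mD$.

Call $k$ *good* if $\|P_{k-1}a_k\|\ge s_k/2$ and $\xi(z_k)\le104D$. Given the past, $P_{k-1}a_k$ is a centered Gaussian vector whose norm has second moment $s_k^2$ and fourth moment at most $3s_k^4$. By the Paley–Zygmund and Markov inequalities, $k$ is good with conditional probability at least $3/16-1/16=1/8$. By the Azuma–Hoeffding inequality, the number $J'$ of good indices satisfies
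$$J'\ge J/16\ge25D\log n,$$
except with probability $e^{-J/128}\le n^{-3}$. By (A.1) and Markov's inequality, we also have
$$\sum_{j\le k\le J}\|P_{j-1}a_k\|^2/s_j^2\le\gamma J^2n^3,\tag{A.2}$$
except with probability $n^{-3}$. Assume both events. We may also assume $s\ge4\tau$.

For good $k$, expand $x=\sum_i\alpha_ix_i$ in the basis of step (c). Put $a_k'=\sum_i\alpha_i(g_i,\nu_ie_i)\in V_k$, using the pairs appended in that repetition. Since $\nu_t(\Phi_t(z_k)x)\le\xi(z_k)$,
$$\|a_k'-a_k\|\le\sqrt2\sum_i|\alpha_i|\nu_i\le3m\,\xi(z_k).$$
Consequently $a_k'$ is within $\tau$ of both $a_k$ and $E$, and $\|P_{k-1}a_k'\|\ge s_k/4$.

The vectors $u_k=P_{k-1}a_k'/\|P_{k-1}a_k'\|$ are orthonormal. Consider the $J'\times J'$ matrix
$$\Psi_{kj}=\langle a_k',u_j\rangle/s_j,\qquad j,k\text{ good}.$$
It is triangular with diagonal entries at least $1/4$. For $j\le k$ we have $|\Psi_{kj}|\le\|P_{j-1}a_k\|/s_j+1/4$, so (A.2) gives $\|\Psi\|_F\le n^4$.

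Replacing each $a_k'$ by its projection onto $E$ gives a matrix of rank at most $D$, at squared Frobenius distance at most $J'\tau^2/s^2$ from $\Psi$. This bounds the sum of squares of the last $J'-D$ singular values of $\Psi$. The arithmetic–geometric mean inequality yields
$$4^{-J'}\le\det\Psi\le n^{4D}\Big(\frac{J'\tau^2}{(J'-D)s^2}\Big)^{(J'-D)/2}\le e^{J'}\Big(\frac{\sqrt2\,\tau}{s}\Big)^{J'-D}.$$
Since $J'\le2(J'-D)$, we obtain $s\le\sqrt2(4e)^2\tau\le170\tau$. □

### A.1. Proof of Theorem 4.1

The running time is treated in Appendix B.3. If $q\ge p$, the other claims follow from Lemma A.1 applied to $\mathbb R^p$. Assume $q<p$. By homogeneity, take $\beta=\Omega\eta$ with $\eta,S,U$ as above; for $\beta=0$ only the last paragraph of the proof is needed. Set $C_0=16+6C_1$.

In round $\ell$, apply Lemma A.1 with $\delta=1/(L\sqrt q)$ to the spaces $E+F_t$ and those of Lemma A.2. The groups at the start of the round depend only on earlier batches and draws. Condition (4.1) provides the required batch size. We work on these $D$ events.

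*Decomposition.* Put $v_t(z)=\Delta(z)\eta_{U_t}\in E$ and $\mathcal A=\{t:\partial_t\cap S\ne\emptyset\}$, so that $|\mathcal A|\le D$. For $t\in\mathcal A$, let $m_t(z)$ be the $\Sigma$-orthogonal projection of $v_t(z)$ onto $M_t$. For $t\notin\mathcal A$, put $m_t=0$. With $c$ ranging over the children of $t$, define
$$f_t=\Delta(z)\eta_{T_t}+\sum_cm_c-m_t=(v_t-m_t)-\sum_c(v_c-m_c).\tag{A.3}$$
The first expression shows that $f_t\in F_t$, and that $f_t=0$ unless $B_t$ meets $S$. The second telescopes to
$$v_t=m_t+\sum_{s\preceq t}f_s.\tag{A.4}$$
We shall establish
$$\mathbb E_\Gamma\|v_t-m_t\|_\Sigma^2\le L^2\qquad\text{for all }\Gamma\in\mathcal K_\ell.\tag{A.5}$$
For $t\notin\mathcal A$ this holds in every round, since (3.2) and Lemma A.3 bound the left side by $(16D)^2$.

*Induction.* Define the rank of $t\in\mathcal A$ as the number of $s\in\mathcal A$ with $s\preceq t$. We claim that, after round $\ell$, (A.5) holds for all nodes of rank at most $\ell$.

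Fix such a node $t$. Its strict descendants in $\mathcal A$ have rank at most $\ell-1$, and there are none if $\ell=1$. Since the sets $\mathcal K_\ell$ decrease, all strict descendants of $t$ satisfy (A.5) with the spaces available at the start of round $\ell$. For these spaces, (A.3) gives $(\mathbb E_\Gamma\|f_s\|_\Sigma^2)^{1/2}\le9L$ for $s\prec t$. In (A.4), the term $m_t+f_t$ lies in $F_t$ and is not charged by $R_t$. Hence
$$\{\mathbb E_\Gamma R_t(v_t)^2\}^{1/2}\le18DL.$$
With $x=\eta_{\partial_t}$, identity (3.2) and Lemma A.3 give
$$\{\mathbb E_\Gamma\|\Phi_tx+v_t\|_{(\ell)}^2\}^{1/2}\le8D.$$
Thus Lemma A.4 applies with $v=v_t$.

It remains to pass from the sample norm to the population norm. For given $z$, let $c$ attain the minimum in the final value $Q=Q(\Phi_t(z)x)$. Then $g=\sum_ic_ig_i$ lies in the new $M_t$. The list has at most $q$ entries, and $R_t(g_i)\le L\nu_i$. Therefore
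$$\|v_t+g\|_{(\ell)}\le\|v_t+\Phi_tx\|_{(\ell)}+\sqrt Q,\qquad R_t(g)\le L\sqrt{qQ}.$$
Take a decomposition attaining $R_t(g)$. Apply Lemma A.1 to $v_t+g$, with $f_0$ equal to $v_t$ plus the uncharged component. This gives
$$\|v_t+g\|_\Sigma\le2\|v_t+\Phi_tx\|_{(\ell)}+6\sqrt Q.$$
Under any $\Gamma\in\mathcal K_\ell$, the root mean square of the right side is at most $16D+6C_1w^{3/2}D\le L$. This proves (A.5) for the new $M_t$, with no increase in $L$ from one round to the next.

*Conclusion.* After round $D$, (A.5) holds at every node. By Lemma A.2 we may take $\Gamma=z^0z^{0\mathrm T}$. All the maps involved are linear in $z$, so $\|f_t(z^0)\|_\Sigma\le9L$. At the root, (A.4) becomes
$$\beta=\sum_tf_t(z^0),\qquad\sum_t\|f_t(z^0)\|_\Sigma\le9DL.$$

Apply Lemma A.1 to the second quarter of the sample, with the spaces $\mathcal F\cup\{E\}$ and $\delta=1/(DL)$. This is allowed by (4.1), since $q\ge D$. It yields (4.2) and (4.3). The total failure probability is at most $(D+1+2D^2)n^{-3}\le n^{-2}$. □

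### A.2. Proof of Theorem 4.2

Let $\mathcal C$ be the feasible set of (2.1). By Theorem 4.1, $\beta\in\mathcal C$, and every $a\in\mathcal C$ has $\|a\|_\Sigma\le76\rho$. Let $n'$ be the size of the last half of the sample. With independent random signs $\epsilon_i$, put
$$Z=\sup_{a\in\mathcal C}\frac1{n'}\sum_i\epsilon_ia^{\mathrm T}X_i.$$
The vector $n'^{-1/2}\sum_i\epsilon_iX_i$ is sub-Gaussian relative to $\Sigma$. By (4.3), $\mathcal C$ lies in $36DL\rho$ times the convex hull of the $\Sigma$-unit balls of the groups. Each ball has a $1/2$-net of at most $5^q$ points. A union bound gives
$$(\mathbb E'Z^2)^{1/2}\le CDL\rho\sqrt{(q+\log p)/n}.\tag{A.6}$$
Part (b) follows by symmetrization and the contraction principle [15].

For (a), take $T=C\rho\sqrt{\log n}$. Let $b_T$ equal $b$ on $[-T,T]$ and continue along its tangent lines outside. Then $0\le b(\theta)-b_T(\theta)\le c_b(|\theta|-T)_+^2/2$. The corresponding losses satisfy $\mathcal L_n^T\le\mathcal L_n$ and, on $\mathcal C$, $\mathcal L\le\mathcal L^T+C\rho^2/n$. As $\mathcal L_n(\widehat\beta)\le\mathcal L_n(\beta)$,
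$$\mathbb E'\mathcal L(\widehat\beta)\le\mathcal L(\beta)+\mathbb E'\sup_{\mathcal C}(\mathcal L^T-\mathcal L_n^T)+C\rho^2/n.$$

The maps $\theta\mapsto b_T(\theta)-y_i\theta$ are Lipschitz with constant $\Lambda=c_bT+\max_i|y_i-b'(0)|$. Given $X$, the cumulant generating function of $y-b'(\theta)$ is
$$b(\theta+u)-b(\theta)-ub'(\theta)\le c_bu^2/2.$$
Together with $|b'(\theta)-b'(0)|\le c_b|\theta|$, this gives $\mathbb E'\Lambda^2\le C(1+\rho)^2\log n$. Symmetrization, contraction and (A.6) bound the expected supremum by $2\mathbb E'(\Lambda Z)\le C\rho(1+\rho)\varepsilon_n$. Finally, Taylor's theorem gives $\mathcal L(\beta)-\mathcal L(\beta^0)\le c_b\|\beta-\beta^0\|_\Sigma^2/2$. □

### A.3. Proofs of the corollaries

For Corollary 4.1, fix $a\in\mathcal C$ and put $u=X^{\mathrm T}(a-\beta^0)$. Let $A$ be the event that $|X^{\mathrm T}a|$ and $|X^{\mathrm T}\beta^0|$ are both at most $C\rho$. For large $C$, Assumption 1 gives
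$$\mathbb E(u^2\mathbf 1_{A^c})\le(\mathbb Eu^4)^{1/2}\,\mathbb P(A^c)^{1/2}\le\tfrac12\mathbb Eu^2.$$
Taylor's theorem then yields $\mathcal L(a)-\mathcal L(\beta^0)\ge c_0\|a-\beta^0\|_\Sigma^2/4$, and Theorem 4.2(a) applies.

For case 1 of Corollary 4.2, we use [7, Theorem 3]. In a class with separators of order $k^{1-\delta}$, every minor of depth $r$ has at most $O(r^{5/\delta^2})$ edges per vertex. Hence $h_r(G)=O(r^{5/\delta^2})$, and Proposition 3.1 applies.

In case 2, take breadth-first layers in each component and delete one residue class of layers modulo $D+1$. One of these $D+1$ deletions misses any given set of at most $D$ vertices. In a planar graph, $D$ consecutive layers have a tree decomposition of width $O(D)$, computable in polynomial time [2, 8].

In case 3, the support of $\beta^0$ is a union of components of $G$. Since $\Sigma$ is block diagonal over components, $\Sigma\beta^0$ is supported on the same union. Take a single set $U$, consisting of all components with at most $s_0$ vertices, and use these components as bags. □

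## Appendix B: Graph algorithms and running time

### B.1. Proof of Proposition 3.1

The construction is a weighted form of the procedure of Plotkin, Rao and Smith [21]. Write $h=h_r(G)$. Let $\pi$ be a probability vector with all $\pi_j\ge1/(2p)$. We first find a set $Y$ with $\pi(Y)\le1/(8D)$, and a tree decomposition of $G-Y$ with bags of size at most $h^2r$.

Put $\epsilon=1/\{8D\log_2(2p)\}$. We recursively process connected sets $A$, starting with the components of $G$. Each call removes vertices from $A$, either into $Y$ or into a new *cluster*. Let $\mathcal T$ be the collection of existing clusters adjacent to $A$. We maintain that its members are pairwise adjacent. Compute breadth-first layers $A_0,\dots,A_k$ of $G[A]$ from any root.

*Suppose $k>r$.* Then some $1\le i<k$ satisfies
$$\pi(A_i)\le\epsilon\min\{\pi(A_{<i}),\pi(A_{>i})\}.$$
Otherwise each such layer would multiply the prefix weight or the suffix weight by more than $1+\epsilon$. Each alternative can occur at most $\log_2(2p)/\epsilon$ times, which contradicts $k>r$. Move $A_i$ into $Y$, and give this call the bag $\bigcup\mathcal T$.

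*Suppose $k\le r$.* Form a cluster from the root and a shortest path in $G[A]$ to one neighbor of each member of $\mathcal T$. It has radius at most $r$ and is adjacent to all of $\mathcal T$. Therefore $|\mathcal T|+1\le h$, and the cluster has at most $hr$ vertices. The bag of this call is the union of the new cluster and the members of $\mathcal T$.

In both cases, recurse on the components of what remains of $A$. A cluster adjacent to such a component either belongs to $\mathcal T$ or is the new cluster, so the invariant persists. Each cluster occupies a connected part of the recursion forest. Each edge of $G-Y$ lies in the bag where the later of its clusters is created. The bags thus form a tree decomposition of the required size.

At each deletion, charge $\epsilon\pi_j$ to every vertex $j$ on the lighter side. The weight of the set containing a charged vertex is at least halved, so no vertex is charged more than $\log_2(2p)$ times. Hence $\pi(Y)\le1/(8D)$.

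Repeat this construction $I=\lceil2D\log_2p\rceil$ times, with
$$\pi_j=\frac1{2p}+\frac{2^{n_j}}{2\sum_k2^{n_k}},$$
where $n_j$ counts the earlier sets $Y$ that contain $j$. Each repetition multiplies $\sum_j2^{n_j}$ by at most $1+1/(4D)$. At the end,
$$n_j\le\log_2p+\frac{I}{4D\log2}<\frac ID.$$
Any set of at most $D$ vertices therefore misses one of the sets $Y$. Their complements form $\mathcal U$. □

### B.2. Proof of Lemma 3.1

We follow the idea of [24]. Construct the sets $U_t$ recursively from $U$, maintaining $|\partial_t|\le16w$. Let $A$ consist of $\partial_t$ and one neighbor in $U_t$ of each vertex of $\partial_t$. If $\partial_t$ is empty, let $A$ be any single vertex of $U_t$. Then $|A|\le32w$.

There is a union $Y$ of at most seven bags of the given decomposition such that each component of $G[U]-Y$ contains at most $4w$ vertices of $A$. To find it, repeatedly select a deepest bag whose subtree contains more than $4w$ undiscarded vertices of $A$, and discard the vertices of that subtree.

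Merge the components into parts for as long as two parts together contain at most $8w$ vertices of $A$. At most one remaining part contains $4w$ or fewer, so at most eight parts remain. Set $T_t=(A\cup Y)\cap U_t$. The children's sets are the nonempty intersections of the parts with $U_t\setminus T_t$.

The boundary of a child lies in $B_t\subseteq A\cup Y$. It also lies in the union of $Y$ and the child's own part, so it has at most $15w$ vertices. Moreover $|B_t|\le39w$. Finally, whenever $j\in\partial_t$, the set $T_t$ contains a neighbor of $j$. The sets $T_t$ are disjoint, so $j$ lies in at most $d_j$ of the sets $B_t$. □

### B.3. Running time of Algorithm 1

Rescale the predictors so that $\lambda_0=1$. Then $I\preceq\widehat\Sigma_\ell\preceq\kappa I$, where $\kappa=\max_\ell\operatorname{tr}\widehat\Sigma_\ell$.

For step (a), put $u_j=\mathbb E_\Gamma\sum_t\|W_te_j\|_2^2$. Constraint (3.3) gives $u_j\le4\Delta(\mu)_{jj}\le4\sqrt{Du_j}$. Thus $\|\mu\|^2\le\operatorname{tr}\Gamma\le16Dp$ on $\mathcal K_\ell$.

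Let $z_1$ be the splitting with $W_te_j=e_j$ for $j\in T_t$ and all other columns zero. For $\epsilon=1/\{\kappa(p+\dim\mathcal Z)\}$, the pair
$$\big(\epsilon z_1,\ \epsilon^2(z_1z_1^{\mathrm T}+I)\big)$$
satisfies all the constraints with slack at least $\epsilon^2$.

At this pair, $H\succeq\epsilon^2I/2$. To see this, take a unit vector $x\in\mathbb R^{\partial_t}$. Since $q<p$, there is a Euclidean unit vector $u$ that is $\widehat\Sigma_\ell$-orthogonal to all the listed $g_i$, and then $Q(u)\ge1$. The splitting equal to $ux^{\mathrm T}$ at $t$, to $-ux^{\mathrm T}$ at its parent, and to zero elsewhere has norm $\sqrt2$ and satisfies $\Phi_tx=u$.

These inner and outer bounds allow the ellipsoid method [9] to perform step (a) in a number of operations polynomial in $n$, $p$ and $\log\kappa$.

For steps (c) and (d), let $d(a)$ be the $\|\cdot\|_{(\ell)}$-distance from $a$ to $F_t$. Then $d/L\le\nu_t\le d$. We use the exchange method of [1], working modulo the kernel of $x\mapsto d(\Phi x)$ and starting from an orthonormal basis for this seminorm. While some $x$ with $\nu_t(\Phi x)\le1$ has a coordinate larger than $2$ in absolute value, exchange it for the corresponding basis vector.

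Each exchange at least doubles the determinant, which starts at $1$ and never exceeds $L^m$. There are therefore at most $m\log_2L$ exchanges. Adding a basis of the kernel gives the basis in step (c). Each search, and each minimization (3.5), is a convex program of polynomial size that needs only constant relative accuracy; such errors change only the absolute constant $C_1$. □

## References

[1] Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74** 97–114.

[2] Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* **41** 153–180.

[3] Bühlmann, P., Rütimann, P., van de Geer, S. and Zhang, C.-H. (2013). Correlated variables in regression: clustering and sparse estimation. *J. Statist. Plann. Inference* **143** 1835–1858.

[4] Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

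[5] DeVore, R., Petrova, G. and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* **37** 455–466.

[6] Dvořák, Z. (2016). Sublinear separators, fragility and subexponential expansion. *European J. Combin.* **52** 103–119.

[7] Dvořák, Z. and Norin, S. (2016). Strongly sublinear separators and polynomial expansion. *SIAM J. Discrete Math.* **30** 1095–1101. arXiv:1504.04821.

[8] Eppstein, D. (2000). Diameter and treewidth in minor-closed graph families. *Algorithmica* **27** 275–291.

[9] Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

[10] He, J. W., Ali, R. A. and Darlington, G. (2026). Proximal projection for doubly sparse regularized models. arXiv:2605.05093.

[11] Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*. arXiv:1905.01282.

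[12] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *FOCS*. arXiv:2106.09207.

[13] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. *NeurIPS*. arXiv:2305.16892.

[14] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*. arXiv:2402.15409.

[15] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[16] Li, Y., Xu, W. and Gao, X. (2021). Graphical-model based high dimensional generalized linear models. *Electron. J. Stat.* **15** 1993–2028.

[17] Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis* 277–299. Springer.

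[18] Miller, G. L., Teng, S.-H., Thurston, W. and Vavasis, S. A. (1997). Separators for sphere-packings and nearest neighbor graphs. *J. ACM* **44** 1–29.

[19] Nemirovski, A., Roos, C. and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* **86** 463–473.

[20] Obozinski, G., Jacob, L. and Vert, J.-P. (2011). Group lasso with overlaps: the latent group lasso approach. arXiv:1110.0413.

[21] Plotkin, S., Rao, S. and Smith, W. D. (1994). Shallow excluded minors and improved graph decompositions. *SODA* 462–470.

[22] Stephenson, M., Ali, R. A. and Darlington, G. A. (2019). Doubly sparse regression incorporating graphical structure among predictors. *Canad. J. Statist.* **47**.

[23] Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* **6** 38–90.

[24] Wood, D. R. (2025). Tree-decompositions with small width, spread, order and degree. arXiv:2509.01140.

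[25] Yu, G. and Liu, Y. (2016). Sparse regression incorporating graphical structure among predictors. *J. Amer. Statist. Assoc.* **111** 707–720.

[26] Zhou, S., Zhou, J. and Zhang, B. (2019). High-dimensional generalized linear models incorporating graphical structure among predictors. *Electron. J. Stat.* **13** 3161–3194.
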